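\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}

\begin{document}
\title{The Sharp Worst-Case Dwell Time for Stable Convergence of Analytic Neural Networks with Event-triggered Synaptic Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how long the neurons of an analytic neural network with logistic activations can be required to hold their synaptic feedbacks. Let neuron $i$ have self-inhibition $d_i$ and gain $\lambda_i$, and let the cost satisfy $\partial^2f/\partial y_i^2\le b_i$. For any positive numbers $\tau_i$ with $\lambda_ib_i\tanh(d_i\tau_i/2)<4d_i$, we construct a distributed event-triggered rule whose inter-event times are at least $\tau_i$. Under this rule every trajectory has finite length and converges to an equilibrium, and every local minimum of the energy is stable. The rule uses instantaneous messages between neighbours and processes simultaneous events in sequence. The condition on $\tau_i$ involves neither the size of the network nor the couplings between distinct neurons. It holds for all $\tau_i$ when the cost is multilinear, and for symmetric Hopfield networks with nonnegative self-weights. It is also sharp: if it fails for one neuron, then some network obeying the same bounds admits no rule with these properties. We further prove convergence rates in terms of the {\L}ojasiewicz exponent, and give networks on which the resulting number of events has optimal order.
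\end{abstract}

\begin{IEEEkeywords}
Analytic neural network, complete stability, distributed event-triggered rule, minimum inter-event time, {\L}ojasiewicz inequality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{e} study the recurrent network
\begin{align}\label{cont}
\begin{cases}
\dot x=-Dx-\nabla f(y)+\theta,\\
y=g(\Lambda x),
\end{cases}
\end{align}
with state $x\in\R^n$, output $y$ and constant input $\theta$. The matrices $D=\mathrm{diag}(d_i)$ and $\Lambda=\mathrm{diag}(\lambda_i)$ have positive diagonals, the cost $f$ is analytic, and the logistic function $g(s)=1/(1+\e^{-s})$ acts on each coordinate.

The choice $f(y)=-\frac12\sum_{i,j}\omega_{ij}y_iy_j$ with $\omega_{ij}=\omega_{ji}$ gives the Hopfield network \cite{Hop}. Multilinear costs, which represent every objective on $\{0,1\}^n$, were treated in \cite{Vid}. Forti and Tesi \cite{FT} used the {\L}ojasiewicz inequality \cite{Loj} to show that each trajectory of \eqref{cont} has finite length, and so converges even when equilibria are not isolated. The same inequality shows that local minima of analytic gradient systems are stable \cite{AK}. These two properties are what allows \eqref{cont} to serve as an optimiser or as a memory.

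To avoid continuous synaptic transmission, Lu, Zheng, Yi and Chen \cite{LZYC} let each neuron hold its feedback between events. In the manner of \cite{Tab}, an event occurs when the feedback error reaches a fraction $\gamma$ of a threshold computed from the velocities of all neurons. Their main theorem asserts convergence under this rule. The later version \cite{ZYLC} specifies the admissible $\gamma<1$ and asserts convergence for initial states outside a null set. The lower bound on inter-event times, or \emph{dwell time}, given in \cite{LZYC} is smaller than
\begin{align*}
\frac{\gamma}{\sqrt n\,\|\Lambda\|\,\sup_t\|\nabla^2f(y(t))\|}.
\end{align*}
It therefore vanishes for large networks, strong synapses and high gains.

Positive dwell times have been obtained for other systems by timers \cite{TC}, by periodic checking \cite{HDT} and by a supervisor \cite{SCC}, with bounds that depend on the strength of the interconnection. For linear average consensus, Berneburg and Nowzari \cite{BN} let each agent choose any dwell time below the reciprocal of the sum of its coupling weights. Asynchronous coordinate descent for nonconvex costs is analysed in \cite{Dav,SHY,UH}, with step sizes that shrink as delays and couplings grow. In discrete time, sequentially updated Hopfield networks converge under mild hypotheses \cite{Koi}, whereas the criterion for parallel updating limits the gain \cite{MW}. Sequential updating, however, freezes all neurons but one. A neuron that holds its feedback is not frozen: it keeps moving, and it may overshoot.

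In this paper we keep the model of \cite{LZYC}, change the rule, and find the best dwell time that can be guaranteed. Suppose that $\partial^2f/\partial y_i^2\le b_i$ on $[0,1]^n$. Put $a_i=\lambda_ib_i/4$ and
\begin{align}\label{taustar}
\tau_i^*=
\begin{cases}
\dfrac1{d_i}\ln\dfrac{a_i+d_i}{a_i-d_i},&a_i>d_i,\\[6pt]
+\infty,&a_i\le d_i.
\end{cases}
\end{align}
This is the critical sampling period of an \emph{isolated} neuron with cost $\frac{b_i}2(y_i-\frac12)^2$. Theorem \ref{main} shows that no amount of coupling lowers it. For any $\tau_i<\tau_i^*$, a rule using only instantaneous messages between neighbours, with simultaneous events processed in sequence, has dwell times $\tau_i$. It gives finite length and convergence from every initial state, stability of every local minimum, and convergence rates. For multilinear costs, and for Hopfield networks with $\omega_{ii}\ge0$, the dwell times are thus arbitrary. Theorem \ref{sharp} shows that when some $\tau_i\ge\tau_i^*$, there is a network with the same bounds $b_i$ on which no rule has these properties.

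Our rule does not keep the feedback error small. A neuron starts to update only when its neighbours have nearly stopped, much as in carrier-sense access to a shared channel. A neuron that could overshoot then keeps updating until a neighbour takes over with a step large enough to pay for the overshoot. The proof compares the trajectory with a sequential coordinate descent. This is in the spirit of perturbed iterate analysis \cite{Man}, and the one-coordinate estimate is of the kind used in \cite{Koi,MW}.

Section \ref{sec2} formulates the problem. Section \ref{sec3} presents the rule, proves convergence and establishes the lower bounds. Section \ref{sec4} describes an implementation without continuous monitoring. Section \ref{sec5} gives examples, and Section \ref{sec6} concludes.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean norm, $\mathbf e_i$ is the $i$th unit vector, $Q=[0,1]^n$, and $\partial_if=\partial f/\partial y_i$. A maximum over an empty set is $0$. We write $\varphi_i(s)=g(\lambda_is)$ and $\ell_i=\lambda_i/4$, so that $y_i=\varphi_i(x_i)$ and $0<\varphi_i'\le\ell_i$.

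\section{Preliminaries and problem formulation}\label{sec2}

Fix $d_i,\lambda_i>0$ and $b_i\ge0$, together with an undirected graph on $\{1,\dots,n\}$ whose neighbour sets are $N_i\not\ni i$. Let $\mathcal F$ be the class of functions $f$, real analytic on a neighbourhood of $Q$, such that on $Q$
\begin{align*}
\partial_i^2f\le b_i,\qquad
\partial_i\partial_jf=0\quad\text{for }j\notin N_i\cup\{i\}.
\end{align*}
Every analytic cost lies in such a class. The class puts no bound on the coupling strengths
\begin{align*}
M_i=\max_{y\in Q}\Big(\sum_{j\in N_i}|\partial_i\partial_jf(y)|^2\Big)^{1/2}.
\end{align*}
Denote the vector field of \eqref{cont} by
\begin{align*}
G_i(x)=-d_ix_i-\partial_if(y)+\theta_i,
\end{align*}
and its set of equilibria by $\mathcal S=\{x:G(x)=0\}$.

Neuron $i$ has event times $0=t_0^i<t_1^i<\cdots$, with finitely many in each bounded interval. If $t_k^i$ is the last one, put $t_{k+1}^i=+\infty$. The model of \cite{LZYC} is
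\begin{align}\label{sys}
\dot x_i(t)=F_i(t):=-d_ix_i(t)-\partial_if\big(y(t_k^i)\big)+\theta_i
\end{align}
for $t\in[t_k^i,t_{k+1}^i)$. With $\rho_i(h)=(1-\e^{-d_ih})/d_i$, its solution on this interval is
\begin{align}\label{flow}
\begin{aligned}
F_i(t)&=\e^{-d_i(t-t_k^i)}\,G_i\big(x(t_k^i)\big),\\
x_i(t)&=x_i(t_k^i)+\rho_i(t-t_k^i)\,G_i\big(x(t_k^i)\big).
\end{aligned}
\end{align}
Hence, from time $t$ until the next event of neuron $i$, the state $x_i$ moves monotonically and by at most $|F_i(t)|/d_i$. Over the same period the output $y_i$ moves by at most
\begin{align*}
R_i(t)=\ell_i|F_i(t)|/d_i .
\end{align*}

\begin{lemma}\label{box}
Let $r\ge\max_i\max_Q|\theta_i-\partial_if|/d_i$ and $\mathcal B=[-r,r]^n$. Then $|x_i+\rho_i(h)G_i(x)|\le r$ for $x\in\mathcal B$ and $h\ge0$. In particular, $\mathcal B$ is positively invariant for \eqref{sys}, whatever the event times.
\end{lemma}
\begin{IEEEproof}
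The number $x_i+\rho_i(h)G_i(x)$ is a convex combination of $x_i$ and $(\theta_i-\partial_if(y))/d_i$.
\end{IEEEproof}

We use the energy of \cite{FT,LZYC},
\begin{align*}
L(x)=f(y)-\theta^\top y+\sum_{i=1}^n\frac{d_i}{\lambda_i}\int_0^{y_i}g^{-1}(s)\,ds.
\end{align*}
It is bounded and analytic on $\R^n$, and
\begin{align}\label{grad}
\frac{\partial L}{\partial y_i}=-G_i(x),\qquad
\frac{\partial L}{\partial x_i}=-\varphi_i'(x_i)G_i(x).
\end{align}
As a function of $y$, it extends continuously to $Q$. Its derivative in $y_i$ tends to $-\infty$ as $y_i\downarrow0$ and to $+\infty$ as $y_i\uparrow1$. So $L$ attains its minimum at some $x\in\R^n$.

\begin{definition}
A \emph{rule} is any assignment of event times to initial states. It has \emph{dwell times} $\tau_1,\dots,\tau_n$ if always $t_{k+1}^i-t_k^i\ge\tau_i$. It is \emph{faithful} if
\begin{enumerate}
\item every trajectory has finite length $\int_0^\infty\|\dot x\|\,dt$ and converges to a point of $\mathcal S$;
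\item every local minimum $\bar x$ of $L$, strict or not, is stable: for each $\varepsilon>0$ there is $\delta>0$ such that $\|x(0)-\bar x\|<\delta$ implies $\|x(t)-\bar x\|<\varepsilon$ for all $t\ge0$.
\end{enumerate}
\end{definition}

The first property contains convergence in the sense of \cite{LZYC}. Our problem is to find the dwell times that faithful rules can have. We need the following form of the {\L}ojasiewicz inequality.

\begin{lemma}[\cite{Loj}]\label{loj}
For every $z\in\R^n$ there are $v\in[\frac12,1)$ and $C_0>0$ such that
\begin{align*}
|L(x)-L(z)|^v\le C_0\|G(x)\|
\end{align*}
on a neighbourhood of $z$. We call any such $v$ an \emph{exponent} at $z$.
\end{lemma}

The published statement holds for any real analytic function and has $\|\nabla L(x)\|$ on the right. Our form follows from \eqref{grad}. Since $L$ is bounded, $v$ may be increased at the cost of increasing $C_0$.

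\section{Distributed event-triggered design}\label{sec3}

Section \ref{rule} constructs a faithful rule for all dwell times below $\tau_i^*$. Section \ref{longer} shows that this range cannot be enlarged, and Section \ref{fewer} bounds the number of events from below.

\subsection{Distributed Event-triggered Rule}\label{rule}

Choose numbers $0<\tau_i\le h_i<\tau_i^*$. Neuron $i$ acts only at its own \emph{inspection instants} $0=s_0^i<s_1^i<\cdots$. These are arbitrary subject to
\begin{align}\label{clock}
\tau_i\le s_{m+1}^i-s_m^i\le h_i,\qquad m=0,1,2,\dots
\end{align}
At an inspection it compares
\begin{align*}
P_i&=\big|\varphi_i\big(x_i+\rho_i(\tau_i)G_i(x)\big)-\varphi_i(x_i)\big|,\\
\Psi_i&=\Big(\sum_{j\in N_i}R_j^2\Big)^{1/2}.
\end{align*}
Here $P_i$ is the output step that a fresh feedback would produce within time $\tau_i$, and $\Psi_i$ bounds the motion still pending among the neighbours.

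Call neuron $i$ \emph{stiff} if $a_i\ge d_i$. Each neuron is either \emph{idle} or \emph{active}, and all are idle after the initial event at time $0$. At an inspection instant $s>0$, neuron $i$ proceeds as follows.
\begin{enumerate}
\item[(R1)] If it is idle, it triggers if and only if
\begin{align}\label{test}
P_i(s)>\gamma_i(s)\Psi_i(s).
\end{align}
Such an event is a \emph{start}. A start makes all neighbours idle, and makes neuron $i$ active if it is stiff.
\item[(R2)] If it is active, it triggers and remains active. Such an event is a \emph{repeat}.
\end{enumerate}
Coinciding inspections are processed one after another, in any order. Each uses the modes and the values of $F$ left by the preceding ones. When no neuron is stiff, the whole rule is the test \eqref{test}.

The thresholds are built from local constants. Let
\begin{align*}
\kappa_i=\frac1{2\ell_i}\times
\begin{cases}
d_i\coth(d_ih_i/2)-a_i,&i\text{ stiff},\\
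d_i-a_i,&\text{otherwise}.
\end{cases}
\end{align*}
Then $\kappa_i>0$, because $h_i<\tau_i^*$ is equivalent to $a_i<d_i\coth(d_ih_i/2)$. Put $\beta_i=2\kappa_i+b_i$ and
\begin{gather}
\alpha_i=\max_{j\in N_i}\frac1{1-\e^{-2d_j\tau_i}},\qquad
K_i=\max_{j\in N_i,\ j\text{ stiff}}\frac{\beta_j^2}{\kappa_j},\nonumber\\
\Gamma_i=\bigg[\frac4{\kappa_i}\Big(\frac{\alpha_iM_i^2}{\kappa_i}+K_i\Big)\bigg]^{1/2}.\label{Gamma}
\end{gather}
We allow two choices of thresholds:
\begin{enumerate}
\item[(A)] constants $\gamma_i\ge\Gamma_i$;
\item[(B)] $\gamma_i(t)=\ln(\e+t)$, which requires no bound on the couplings.
\end{enumerate}
Write $\bar\gamma(t)=1+\max_i\gamma_i(t)$.

\begin{theorem}\label{main}
Let $f\in\mathcal F$, $\theta\in\R^n$ and $0<\tau_i\le h_i<\tau_i^*$, and let the inspection instants satisfy \eqref{clock}. With thresholds (A) or (B), the rule (R1)--(R2) has dwell times $\tau_i$ and is faithful.

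Moreover, let $x^*$ be the limit of a trajectory and $v$ an exponent at $x^*$. There are $c,C>0$ such that $\|x(t)-x^*\|\le CE_v(t)$ for all large $t$, where
\begin{align}\label{rate}
E_v(t)=
\begin{cases}
\exp\big(-ct/\bar\gamma(t)^2\big),&v=\frac12,\\[3pt]
\bar\gamma(t)^{\frac1{2v-1}}\;t^{-\frac{1-v}{2v-1}},&v>\frac12.
\end{cases}
\end{align}
\end{theorem}

In case (A) the function $\bar\gamma$ is constant, and \eqref{rate} gives the usual {\L}ojasiewicz rates of the continuous network.

We divide the proof into four propositions, all under the hypotheses of the theorem. Fix a box $\mathcal B$ as in Lemma \ref{box} that contains $x(0)$. Fix $t_\Gamma\ge0$ such that $\gamma_i(t)\ge\Gamma_i$ for all $i$ and all $t\ge t_\Gamma$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network, the design parameters and $\mathcal B$, but not on time or on the trajectory in $\mathcal B$. The function $G$ is bounded and Lipschitz on $\mathcal B$, so $F$ is bounded. By Lemma \ref{box} and $\min_{[-r,r]}\varphi_i'>0$,
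\begin{align}\label{PG}
P_i\ge c\,|G_i(x)|\qquad(x\in\mathcal B).
\end{align}

The first proposition concerns one neuron that moves with a possibly wrong initial velocity $u$, while the others are frozen.

\begin{proposition}\label{one}
Let $\xi\in\R^n$, $u\in\R$ and $h>0$. Put
\begin{align*}
\xi^+=\xi+\rho_i(h)u\,\mathbf e_i,\qquad
\Delta=|\varphi_i(\xi_i^+)-\varphi_i(\xi_i)|.
\end{align*}
If $i$ is stiff, take any $0<h'\le\min\{h,h_i\}$ and put
\begin{align*}
q=\big|\varphi_i(\xi_i^+)-\varphi_i\big(\xi_i+\rho_i(h')u\big)\big|.
\end{align*}
Otherwise put $h'=h$ and $q=0$. Then
\begin{align*}
L(\xi^+)-L(\xi)\le-\frac{\kappa_i}2\Delta^2
+\frac{|u-G_i(\xi)|^2+\beta_i^2q^2}{\kappa_i}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Assume $u\ne0$, let $\sigma$ be its sign, and drop the index $i$ from the constants. Parametrise the segment from $\xi$ to $\xi^+$ by
\begin{align*}
y_i=\varphi_i(\xi_i)+\sigma w,\qquad x_i=\xi_i+\sigma X(w),
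\end{align*}
with $0\le w\le\Delta$. Then $X(0)=0$, $X'\ge1/\ell$ and $X\le|u|/d$. By \eqref{grad} and $\partial_i^2f\le b$, the derivative of $L$ with respect to $w$ is
\begin{align*}
-\sigma G_i(x)\le-\sigma G_i(\xi)+d\,X(w)+bw.
\end{align*}
Therefore
\begin{align}\label{S0}
L(\xi^+)-L(\xi)\le|u-G_i(\xi)|\,\Delta+S(\Delta),
\end{align}
where
\begin{align*}
S(p)=\int_0^p\big(-|u|+d\,X(w)+bw\big)\,\mathrm dw.
\end{align*}

Let $p=\Delta-q$, so that $X(p)=\rho_i(h')|u|$. Then
\begin{align*}
|u|-d\,X(p)=\frac{d\,X(p)}{\e^{dh'}-1}\ge\frac{d\,p}{\ell(\e^{dh'}-1)}.
\end{align*}
Also $X(w)\le X(p)-(p-w)/\ell$ for $w\le p$. Hence
\begin{align*}
S(p)&\le-\frac{d\,p^2}{\ell(\e^{dh'}-1)}-\frac{d\,p^2}{2\ell}+\frac{bp^2}2\\
&=-\frac{d\coth(dh'/2)-a}{2\ell}\,p^2\le-\kappa p^2.
\end{align*}
The last step uses $h'\le h_i$ if $i$ is stiff, and $\coth>1$ otherwise.

On $[p,\Delta]$ the integrand of $S$ is at most $bw$. Since $\Delta^2-p^2\le2\Delta q$, we obtain
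\begin{align*}
S(\Delta)\le-\kappa p^2+\frac b2(\Delta^2-p^2)\le-\kappa\Delta^2+\beta q\Delta.
\end{align*}
Insert this in \eqref{S0}, and apply $z\Delta\le\kappa\Delta^2/4+z^2/\kappa$ with $z=|u-G_i(\xi)|$ and with $z=\beta q$.
\end{IEEEproof}

We do not show that $L(x(t))$ decreases. Instead we evaluate $L$ at a state to which the neurons are already committed. For $T\ge0$, let $t_k^i$ be the last event of neuron $i$ in $[0,T]$, and define
\begin{align*}
\hat T_i=\max\{T,\,t_k^i+\tau_i\},\qquad \hat x_i(T)=x_i(\hat T_i).
\end{align*}
Neuron $i$ has no event in $(T,\hat T_i)$, so
\begin{align}\label{hat}
\|\hat x(T)-x(T)\|\le C\|F(T)\|.
\end{align}

\begin{proposition}\label{diss}
For $t_\Gamma\le t\le T<\infty$,
\begin{multline}\label{dissineq}
L\big(\hat x(T)\big)+c\int_t^T\|F(s)\|^2ds\\
\le L\big(x(t)\big)+C\|F(t)\|\big(\|F(t)\|+\|G(x(t))\|\big).
\end{multline}
\end{proposition}
\begin{IEEEproof}
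\emph{Step 1: a sequential comparison path.}
Number the events in $(t,T]$ as $\nu=1,\dots,J$ in the order in which they are processed. Let event $\nu$ belong to neuron $i_\nu$ and occur at time $s_\nu$. Put $u_\nu=G_{i_\nu}(x(s_\nu))$. Let $P_\nu$, $\Psi_\nu$ and $R_{j,\nu}$ be the values of $P_{i_\nu}$, $\Psi_{i_\nu}$ and $R_j$ just before the event is processed. Let $s_\nu^+$ be the time of the next event of the same neuron in $(t,T]$, or $\hat T_{i_\nu}$ if there is none. In both cases $s_\nu^+\ge s_\nu+\tau_{i_\nu}$.

Let $\xi_j^0$ be the value of $x_j$ at the first event of neuron $j$ in $(t,T]$, or at $\hat T_j$ if there is none. Obtain $\xi^\nu$ from $\xi^{\nu-1}$ by changing coordinate $i=i_\nu$ from $x_i(s_\nu)$ to $x_i(s_\nu^+)$. By \eqref{flow},
\begin{align*}
\xi^\nu=\xi^{\nu-1}+\rho_i(s_\nu^+-s_\nu)u_\nu\mathbf e_i,\qquad \xi^J=\hat x(T).
\end{align*}

For $j\ne i$, the number $\xi_j^{\nu-1}$ is a value that $x_j$ takes between event $\nu$ and the next event of neuron $j$, endpoints included. Thus $|\varphi_j(\xi_j^{\nu-1})-y_j(s_\nu)|\le R_{j,\nu}$. Since $\xi_i^{\nu-1}=x_i(s_\nu)$, the mean value theorem on $Q$ gives
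\begin{align*}
|u_\nu-G_i(\xi^{\nu-1})|\le M_i\Psi_\nu .
\end{align*}
Let $s_\nu'$ be the first inspection instant of neuron $i$ after $s_\nu$. Apply Proposition \ref{one} with $h=s_\nu^+-s_\nu$ and, if $i$ is stiff, with $h'=\min\{s_\nu',s_\nu^+\}-s_\nu$. As $h\ge\tau_i$, we have $\Delta\ge P_\nu$. Writing $q_\nu$ for $q$, we get
\begin{align}\label{step}
L(\xi^\nu)-L(\xi^{\nu-1})\le-\frac{\kappa_i}2P_\nu^2
+\frac{M_i^2}{\kappa_i}\Psi_\nu^2+\frac{\beta_i^2}{\kappa_i}q_\nu^2 .
\end{align}
We now charge the two error terms to the starts.

\emph{Step 2: the terms $\Psi_\nu$.}
A \emph{burst} of neuron $i$ consists of a start and the repeats that follow it before $i$ is idle again. After the start all neighbours of $i$ are idle. An idle neighbour can trigger only by a start, and that makes $i$ idle. So no neighbour triggers between two events of one burst. From one such event to the next, each $R_j$ with $j\in N_i$ is therefore multiplied by at most $\e^{-d_j\tau_i}$.

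Consequently, if the start of the burst is event $\mu\in\{1,\dots,J\}$, the sum of $\Psi_\nu^2$ over the burst is at most $\alpha_i\Psi_\mu^2$. For each neuron, at most one burst that started in $[0,t]$ has events after $t$. The sum over those events is at most $\alpha_i\Psi_i(t)^2\le C\|F(t)\|^2$.

\emph{Step 3: the terms $q_\nu$.}
Suppose that $q_\nu>0$. Then $i=i_\nu$ is stiff and $s_\nu+\tau_i\le s_\nu'<s_\nu^+$. By the definition of $s_\nu^+$, this forces $s_\nu^+\le T$. Neuron $i$ is active just after event $\nu$, yet it does not trigger at $s_\nu'$. Hence it was made idle by the start $\mu$ of a neighbour, with $\nu<\mu\le J$ and $s_\mu\le s_\nu'$.

Now $q_\nu$ is the distance travelled by $y_i$ during $[s_\nu',s_\nu^+]$, so $q_\nu\le R_{i,\mu}$. The pair $(\mu,i)$ determines $\nu$, which is the last event of neuron $i$ before $\mu$. It follows that
\begin{align*}
\sum_{\nu=1}^J\frac{\beta_{i_\nu}^2}{\kappa_{i_\nu}}q_\nu^2
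\le\sum_{\text{starts }\mu}K_{i_\mu}\Psi_\mu^2 .
\end{align*}

\emph{Step 4: summation.}
By \eqref{Gamma} and \eqref{test}, the total charge to a start $\mu$ of neuron $i$ is at most
\begin{align*}
\Big(\frac{\alpha_iM_i^2}{\kappa_i}+K_i\Big)\Psi_\mu^2
=\frac{\kappa_i}4\Gamma_i^2\Psi_\mu^2\le\frac{\kappa_i}4P_\mu^2 .
\end{align*}
Summing \eqref{step} and using \eqref{PG} therefore gives
\begin{align*}
L\big(\hat x(T)\big)+c\sum_{\nu=1}^Ju_\nu^2\le L(\xi^0)+C\|F(t)\|^2 .
\end{align*}
By \eqref{flow},
\begin{align*}
\int_t^T\|F\|^2ds\le C\Big(\|F(t)\|^2+\sum_{\nu=1}^Ju_\nu^2\Big).
\end{align*}
Finally, $\xi^0\in\mathcal B$ and $\|\xi^0-x(t)\|\le C\|F(t)\|$. Taylor's formula and \eqref{grad} then give
\begin{align*}
L(\xi^0)\le L(x(t))+C\|G(x(t))\|\|F(t)\|+C\|F(t)\|^2.
\end{align*}
The last three inequalities imply \eqref{dissineq}.
\end{IEEEproof}

Next we show that waiting cannot hide a large vector field. Let $H=\max_ih_i$.

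\begin{proposition}\label{point}
For $t\ge2H$, put $I(t)=\int_{t-2H}^{t+H}\|F(s)\|^2ds$. Then
\begin{align*}
\|F(t)\|^2\le CI(t),\qquad \|G(x(t))\|^2\le C\bar\gamma(t)^2I(t).
\end{align*}
\end{proposition}
\begin{IEEEproof}
Let $s\in(t-H,t]$. The interval $[t_k^i,t_{k+1}^i)$ that contains $s$ has length at least $\tau_i$. So it has a subinterval of length $\tau_i$ inside $[s-\tau_i,s+\tau_i]$, and there $|F_i|\ge\e^{-d_i\tau_i}|F_i(s)|$ by \eqref{flow}. Hence $\Phi=\sup_{(t-H,t]}\|F\|$ satisfies $\Phi^2\le CI(t)$. This proves the first bound.

By \eqref{clock}, neuron $i$ has an inspection instant $s\in(t-H,t]$. If it triggers there, then $|G_i(x(s))|=|F_i(s)|\le\Phi$. If not, then \eqref{test} fails. Each $F_j$ used in that test equals $F_j(s)$ or $F_j(s^-)$, so \eqref{PG} gives $|G_i(x(s))|\le C\bar\gamma(t)\Phi$. The second bound follows, because $\|x(t)-x(s)\|\le H\Phi$ and $G$ is Lipschitz on $\mathcal B$.
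\end{IEEEproof}

Since $L$, $F$ and $G$ are bounded, Proposition \ref{diss} yields
\begin{align}\label{L2}
\int_0^\infty\|F(s)\|^2ds\le C.
\end{align}
Proposition \ref{point} then gives $F(t)\to0$. By \eqref{hat} and \eqref{dissineq},
\begin{align*}
\limsup_{T\to\infty}L(x(T))\le L(x(t))+C\|F(t)\|\qquad(t\ge t_\Gamma).
\end{align*}
Taking the lower limit in $t$ shows that $L(x(t))$ has a limit $L_\infty$. By \eqref{hat}, $L(\hat x(T))\to L_\infty$ as well.

The last proposition combines a recursion of the type in \cite{AB} with dyadic summation as in \cite{HT}. It is stated on a possibly finite horizon, so that it also yields stability.

\begin{proposition}\label{tail}
Let $t_\Gamma\le T_0<T\le\infty$, $v\in[\frac12,1)$, $C_0>0$ and $L_*\in\R$. Suppose that
\begin{align}\label{hyp}
|L(x(t))-L_*|^v\le C_0\|G(x(t))\|\qquad(T_0\le t<T)
\end{align}
and that $L(\hat x(T))\ge L_*$, where $L(\hat x(\infty))$ means $L_\infty$. Then for $2T_0+1\le t<T$,
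\begin{align}
W(t):=\int_t^T\|F\|^2ds&\le C
\begin{cases}
\e^{-ct/\bar\gamma(t)^2},&v=\frac12,\\
\big(\bar\gamma(t)^2/t\big)^{\frac1{2v-1}},&v>\frac12,
\end{cases}\label{W}\\
\int_t^T\|F\|\,ds&\le CE_v(t).\label{len}
\end{align}
The constants may depend on $v$ and $C_0$, but not on $T$ or on the trajectory.
\end{proposition}
\begin{IEEEproof}
Let $Z(s)=\|F(s)\|^2+\|G(x(s))\|^2$, which is bounded. For $T_0\le s<T$, Proposition \ref{diss} and \eqref{hyp} give
\begin{align*}
cW(s)\le L(x(s))-L_*+CZ(s)\le CZ(s)^{1/(2v)}.
\end{align*}
Thus $W(s)^{2v}\le CZ(s)$.

Fix $t$ as in the statement, and assume $W(t)>0$. Put $W_k=W(T_0+3kH)$ and
\begin{align*}
k^*=\Big\lfloor\frac{t-T_0}{3H}\Big\rfloor\ge\frac t{6H}-1 .
\end{align*}
For $0\le k<k^*$, take $s=T_0+(3k+2)H$. Then $W_{k+1}\le W(s)$ and $I(s)=W_k-W_{k+1}$. By Proposition \ref{point},
\begin{align}\label{rec}
W_{k+1}^{2v}\le A\,(W_k-W_{k+1}),\qquad A=C\bar\gamma(t)^2\ge1 .
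\end{align}
Also $W_k\le C$ by \eqref{L2}.

If $v=\frac12$, then \eqref{rec} gives
\begin{align*}
W_{k^*}\le C(1+1/A)^{-k^*}\le C\e^{-k^*/(2A)}.
\end{align*}
Let $v>\frac12$. When $W_k\le2W_{k+1}$, we have
\begin{align*}
W_{k+1}^{1-2v}-W_k^{1-2v}\ge(2v-1)\frac{W_k-W_{k+1}}{W_k^{2v}}\ge\frac{2v-1}{4A}.
\end{align*}
When $W_k>2W_{k+1}$, the same difference is at least $(2^{2v-1}-1)W_k^{1-2v}\ge c$. Summing over $k$ gives
\begin{align*}
W_{k^*}^{1-2v}\ge c(1+k^*/A)\ge ct/\bar\gamma(t)^2 .
\end{align*}
Since $W(t)\le W_{k^*}$, this proves \eqref{W} in both cases.

Put $W(s)=0$ for $s\ge T$. The Cauchy--Schwarz inequality on the intervals $[2^jt,2^{j+1}t]$ gives
\begin{align*}
\int_t^T\|F\|\,ds\le\sum_{j\ge0}\big(2^jt\,W(2^jt)\big)^{1/2}.
\end{align*}
For both (A) and (B) we have $\bar\gamma(2^jt)\le(1+j)\bar\gamma(t)$. If $v>\frac12$, the $j$th term is at most
\begin{align*}
C(1+j)^{\frac1{2v-1}}\,2^{-j\frac{1-v}{2v-1}}E_v(t).
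\end{align*}
If $v=\frac12$, then $(sW(s))^{1/2}\le Cs^{-1}\e^{-cs/\bar\gamma(s)^2}$ for $s\ge t$, because $\bar\gamma$ grows at most logarithmically. As $2^j/(1+j)^2\ge4/9$, the $j$th term is at most $C2^{-j}E_v(t)$ after decreasing $c$. Summation proves \eqref{len}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Events occur only at inspection instants. So the solution exists for all $t\ge0$ from every initial state, and the rule has dwell times $\tau_i$.

\emph{Convergence.}
Cover the compact set $\{x\in\mathcal B:L(x)=L_\infty\}$ by finitely many open neighbourhoods from Lemma \ref{loj}, and take a common $v$ and $C_0$. All limit points of the trajectory lie in this set, so $x(t)$ stays in the union of the neighbourhoods from some time $T_0\ge t_\Gamma$ on. Proposition \ref{tail} applies with $T=\infty$ and $L_*=L_\infty$. By \eqref{len} the trajectory has finite length, and hence a limit $x^*$. By Proposition \ref{point} and \eqref{W},
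\begin{align*}
\|G(x(t))\|^2\le C\bar\gamma(t)^2\,W(t-2H)\to0 .
\end{align*}
Therefore $x^*\in\mathcal S$.

\emph{Rate.}
For any exponent $v$ at $x^*$, condition \eqref{hyp} holds with $L_*=L(x^*)$ from some time on. Now apply \eqref{len} and $\|x(t)-x^*\|\le\int_t^\infty\|F\|\,ds$.

\emph{Stability.}
Let $\bar x$ be a local minimum of $L$. Then $G(\bar x)=0$. Take $\mathcal B$ to contain the unit ball around $\bar x$, and put $V(t)=\sup_{s\le t}\|x(s)-\bar x\|$. By \eqref{flow}, $\|F(t)\|\le C_1V(t)$. Gronwall's inequality and \eqref{hat} give
\begin{align*}
V(t)\le V(0)\e^{C_1t},\qquad\|\hat x(t)-\bar x\|\le C_2V(t),
\end{align*}
with $C_2\ge1$. Let $\varepsilon\in(0,1)$ be so small that $L\ge L(\bar x)$, and Lemma \ref{loj} holds with $z=\bar x$, on the closed ball of radius $C_2\varepsilon$ around $\bar x$.

Suppose that $V(0)<\varepsilon$ and that $\|x(T)-\bar x\|=\varepsilon$ for the first time at some finite $T$. If $T>t_\Gamma$, Proposition \ref{tail} applies with $T_0=t_\Gamma$ and $L_*=L(\bar x)$. Its constants do not depend on $T$ or on the trajectory. So we can fix $t'\ge2t_\Gamma+1$, independent of both, such that the right side of \eqref{len} at $t'$ is less than $\varepsilon/2$. If $V(0)<\frac\varepsilon2\e^{-C_1t'}$, then $V(t')<\varepsilon/2$. Hence $T>t'$, and
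\begin{align*}
\|x(T)-\bar x\|\le V(t')+\int_{t'}^T\|F\|\,ds<\varepsilon .
\end{align*}
This contradiction proves stability.
\end{IEEEproof}

\begin{remark}
The couplings affect the thresholds $\Gamma_i$, and they affect the constants in \eqref{rate} and the time from which it holds. It is the dwell time that is independent of them. We do not claim that a given network settles faster than under the rule of \cite{LZYC}.
\end{remark}

\subsection{Exclusion of Longer Dwell Times}\label{longer}

Suppose that $a_i>d_i$ for some $i$. Let $\tilde f\in\mathcal F$ be any cost that does not depend on $y_i$, for instance $\tilde f=0$. Take $\theta=0$ and
\begin{align}\label{bad}
f(y)=\frac{b_i}2\big(y_i-\tfrac12\big)^2
-\frac{b_i}{2n}\big(y_i-\tfrac12\big)^4\sum_{j\in N_i}y_j+\tilde f(y).
\end{align}
Then $f\in\mathcal F$. The next theorem covers all rules, including centralised ones that know $f$ and $x(0)$.

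\begin{theorem}\label{sharp}
For the network \eqref{bad}, consider any rule under which the inter-event times of neuron $i$ are at least $\tau$.
\begin{enumerate}
\item If $\tau\ge\tau_i^*$, the rule is not faithful.
\item If $\tau>\tau_i^*$, every local minimum of $L$ is unstable.
\item If $\tau>\tau_i^*$ and all event times lie in a countable set independent of $x(0)$, then for almost every $x(0)$ the trajectory does not converge to an equilibrium.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We have $\partial_if=(y_i-\frac12)\chi(y)$, where
\begin{align*}
\chi(y)=b_i\Big[1-\frac2n\big(y_i-\tfrac12\big)^2\sum_{j\in N_i}y_j\Big]\ge\frac{b_i}2 .
\end{align*}
Also $y_i-\frac12=\frac12\tanh(\lambda_ix_i/2)$. Hence every equilibrium has $x_i=0$, and
\begin{align*}
G_i(x)=-(a_i+d_i)x_i+O(|x_i|^3)
\end{align*}
uniformly in the other coordinates.

Put $\zeta_k=x_i(t_k^i)$ and $\sigma=(a_i+d_i)\rho_i(\tau)-1$. By \eqref{taustar}, $(a_i+d_i)\rho_i(\tau_i^*)=2$. So $\sigma\ge1$, with strict inequality if $\tau>\tau_i^*$. By \eqref{flow}, there is $\varepsilon>0$ such that $0<|\zeta_k|<\varepsilon$ implies
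\begin{align}\label{flip}
-\frac{x_i(t)}{\zeta_k}\ge\sigma-C\zeta_k^2>0\qquad(t_k^i+\tau\le t\le t_{k+1}^i).
\end{align}
If $\tau>\tau_i^*$, choose $\varepsilon$ so small that $\sigma-C\varepsilon^2>1$.

We first consider a trajectory that converges to an equilibrium and has $\zeta_k\ne0$ for all $k$. Neuron $i$ must trigger infinitely often, since after a last event $t_k^i$ its state would tend to $-\partial_if(y(t_k^i))/d_i\ne0$. Thus $\zeta_k\to0$. If $\tau>\tau_i^*$, this contradicts \eqref{flip}, so no such trajectory exists. If $\tau=\tau_i^*$, such a trajectory has infinite length. Indeed, the signs of $\zeta_k$ eventually alternate, so finite length would give $\sum_k|\zeta_k|<\infty$. A tail of the product $\prod_k(1-C\zeta_k^2)$ would then be positive, and \eqref{flip} would keep $|\zeta_k|$ away from $0$.

1) Suppose that the rule is faithful, and let $\bar x$ be a global minimum of $L$. Choose $x(0)$ with $x_i(0)\ne0$, so close to $\bar x$ that $|x_i(t)|<\varepsilon$ for all $t$. By \eqref{flip}, no $\zeta_k$ vanishes. This contradicts the preceding paragraph.

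2) Here instability is to be understood for rules under which all trajectories converge to equilibria; that is, we prove that convergence of all trajectories and stability of a local minimum are incompatible. This restriction on item 2 is needed, since a rule that never triggers after time $0$ is stable without being convergent. Under it, the argument of item 1 applies to any stable local minimum, and gives a contradiction without using finite length.

3) By the paragraph after \eqref{flip}, a trajectory that converges to an equilibrium has $\zeta_k=0$ for some $k$. Fix the finite list of events of all neurons up to the time $s=t_k^i$. For this list, $x_i(s)$ is an analytic function of $x(0)\in\R^n$. It differs from $\e^{-d_is}x_i(0)$ by a bounded function, so it is not identically zero, and its zero set is null. There are only countably many such lists.
\end{IEEEproof}

Theorem \ref{main} and item 1 of Theorem \ref{sharp} together solve the problem posed in Section \ref{sec2}.

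\begin{corollary}\label{iff}
Fix the graph, the numbers $d_i,\lambda_i,b_i$, and $\tau_1,\dots,\tau_n>0$. A faithful rule with dwell times $\tau_i$ exists for every $f\in\mathcal F$ and every $\theta$ if and only if
\begin{align*}
\lambda_ib_i\tanh(d_i\tau_i/2)<4d_i,\qquad i=1,\dots,n.
\end{align*}
In that case the single rule (R1)--(R2), with $h_i=\tau_i$ and thresholds (B), is faithful for all of these networks.
\end{corollary}

\begin{remark}
Sharpness refers to the class $\mathcal F$, and a particular cost may tolerate longer dwell times. Item 2 of Theorem \ref{sharp} holds, as noted in its proof, for rules under which every trajectory converges to an equilibrium. A rule that gives up stability and times its events with infinite precision may be able to sample exactly at $x_i=0$ after a large excursion. We do not determine the dwell times of such rules.
\end{remark}

\subsection{Exclusion of Fewer Events}\label{fewer}

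At most $\sum_i(1+t/\tau_i)$ events occur up to time $t$. With thresholds (A), Theorem \ref{main} therefore brings each trajectory permanently within distance $\varepsilon$ of its limit after
\begin{align}\label{count}
O\big(\ln(1/\varepsilon)\big)\quad\text{or}\quad
O\big(\varepsilon^{-\frac{2v-1}{1-v}}\big)
\end{align}
events, according as $v=\frac12$ or $v>\frac12$.

\begin{theorem}\label{events}
For each odd $m\ge1$ there is a scalar network with a concave polynomial cost whose only equilibrium is $0$, with exponent $v=m/(m+1)$, and which has the following property. For each $x(0)>0$ and all small $\varepsilon$, every choice of event times needs at least a constant multiple of the number in \eqref{count} to reach $|x|\le\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Take $d=\lambda=1$ and $\theta=0$. Put $w=2y-1=\tanh(x/2)$, so that $x=2\sum_{k\text{ odd}}w^k/k$. Define $f$ by $-f'(y)=U(x)$, where
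\begin{align*}
U=w\quad(m=1),\qquad U=2\sum_{k\text{ odd},\,k<m}\frac{w^k}k\quad(m\ge3).
\end{align*}
The function $U$ is odd and increasing, and $0<U(x)<x$ for $x>0$. Moreover $G(x)=U(x)-x\sim-c_mx^m$ as $x\to0$, with $c_m>0$. By \eqref{grad}, $L(x)-L(0)$ is of order $x^{m+1}$, so $m/(m+1)$ is an exponent at $0$.

After an event at a state $\zeta>0$, the state stays in $(U(\zeta),\zeta]$ up to the next event. After $N$ events it is therefore at least $z_N$, where $z_0=x(0)$ and $z_{k+1}=U(z_k)$. The sequence $z_k$ decreases to $0$. If $m=1$, then $z_{k+1}/z_k\to\frac12$, so $z_N\le\varepsilon$ requires $N\ge c\ln(1/\varepsilon)$. If $m\ge3$, then
\begin{align*}
z_{k+1}^{1-m}-z_k^{1-m}\to(m-1)c_m ,
\end{align*}
so $z_N\le\varepsilon$ requires $N\ge c\,\varepsilon^{1-m}$. Finally, $m-1=(2v-1)/(1-v)$.
\end{IEEEproof}

\section{Discrete-time monitoring}\label{sec4}

No neuron has to observe its neighbours between events. As in \cite{LZYC}, their states can be computed from \eqref{flow}. After the values $x_j(0)$ and $F_j(0)$ have been exchanged between neighbours, neuron $i$ does the following at each inspection instant $s$.
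\begin{enumerate}
\item It computes $y_j(s)$ and $R_j(s)$ for $j\in N_i$ from the latest message of neuron $j$.
\item It evaluates $G_i$, $P_i$ and $\Psi_i$, and applies (R1)--(R2).
\item If it triggers, it sends $(s,x_i(s),F_i(s))$ to its neighbours.
\end{enumerate}
A neuron becomes idle whenever it receives a message. This agrees with (R1)--(R2), because the neighbours of an active neuron are already idle. Each neuron thus broadcasts at most once in any half-open time interval of length $\tau_i$.

When no neuron is stiff, messages need not be instantaneous. We generate the inspection instants by the edge reversal schedule of \cite{BG}. Each edge carries one token, initially held by the endpoint with the smaller index. Once neuron $i$ holds the tokens of all its edges, it waits for a time $\tau_i$ and inspects. It then sends each token to the other endpoint, with the data of its latest event attached.

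\begin{corollary}
Let $f\in\mathcal F$ and $a_i<d_i$ for all $i$. Assume that the neurons share a time base and know their neighbours' values $x_j(0)$ and $F_j(0)$. Assume also that each token is delivered within a finite time $\delta$, which need not be known. Then, for arbitrary $\tau_i>0$ and thresholds (A) or (B), the conclusions of Theorem \ref{main} hold under this schedule.
\end{corollary}
\begin{IEEEproof}
No neuron is ever active, and no neuron can trigger while a neighbour holds their common token. So at each inspection a neuron knows the latest event of every neighbour, and the computation by \eqref{flow} is exact.

It remains to verify \eqref{clock}. The lower bound holds by construction. Orient each edge towards the endpoint that holds its token or is about to receive it. This orientation is initially acyclic. It remains so, because an inspection turns a sink into a source. At any time, let $l\le n-1$ be the length of the longest directed path starting at $i$. By induction on $l$, neuron $i$ inspects within a further time $(l+1)(\delta+\max_j\tau_j)$. Thus \eqref{clock} holds with $h_i=n(\delta+\max_j\tau_j)<\tau_i^*=\infty$. In the absence of stiff neurons, $\Gamma_i$ does not depend on $h_1,\dots,h_n$.
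\end{IEEEproof}

\section{Examples}\label{sec5}

Both examples are worked out analytically.

\noindent{\bf Example 1:}
The two networks simulated in \cite{LZYC} have $n=2$ and $D=\Lambda=I_2$. In the first, $\partial_i^2f=-2$. In the second, $\partial_i^2f=9y_i^2-6y_i-2\le1$ on $[0,1]$. The minimal inter-event times tabulated there are below $1.21$ and $0.54$, respectively. In both networks we can take $a_i\le\frac14<d_i$, so Theorem \ref{main} permits every dwell time.

For the first network, $b_i=0$, $\kappa_i=2$ and $M_i=1$. Then \eqref{Gamma} gives $\Gamma_i=(1-\e^{-2\tau_i})^{-1/2}$. The threshold $\gamma_i=1.1$ therefore works for all $\tau_i\ge1$.

\noindent{\bf Example 2:}
Consider $n\ge2$ mutually inhibiting neurons,
\begin{align*}
f(y)=\omega\sum_{i<j}y_iy_j,\qquad\theta_i=\frac{\omega(n-1)}2,
\end{align*}
with $d_i=1$ and $\lambda_i=\lambda$. Suppose that $A=\lambda\omega(n-1)/4>1$, and start from $x(0)=(\zeta,\dots,\zeta)$ with $\zeta\ne0$.

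Under the rule of \cite{LZYC}, the first event after time $0$ occurs when
\begin{align*}
|\partial_if(y(t))-\partial_if(y(0))|=\gamma|F_i(t)|.
\end{align*}
As $\zeta\to0$, the ratio of the left side to $|F_i(t)|$ tends to $A(\e^t-1)$, locally uniformly in $t$. So the first inter-event time tends to $\ln(1+\gamma/A)<\gamma/A$. The decay with $n$, $\lambda$ and $\omega$ is thus a property of that rule, and not only of its analysis.

More generally, if all neurons always trigger together, the trajectory stays on the diagonal. There it follows the scalar case of \eqref{bad} with $a_1=A$. By item 3 of Theorem \ref{sharp}, such a rule on a fixed clock fails for almost every $\zeta$ once its dwell time exceeds $\ln\frac{A+1}{A-1}$, which is about $2/A$ for large $A$. This is why coinciding inspections have to be ordered.

In contrast, $b_i=0$ here. Theorem \ref{main} allows any common dwell time $\tau$, with
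\begin{align*}
\Gamma_i=\lambda\omega\sqrt{\frac{n-1}{1-\e^{-2\tau}}}.
\end{align*}
If the cost is changed to $\frac\omega2(\sum_jy_j)^2$ and $\lambda\omega>4$, then $b_i=\omega$ and the neurons are stiff. The theorem then allows every $\tau<\ln\frac{\lambda\omega+4}{\lambda\omega-4}$, whatever the value of $n$.

\section{Conclusion}\label{sec6}

For analytic networks with logistic activations and $\partial_i^2f\le b_i$, finite length, convergence and stability of local minima can be guaranteed with dwell times $\tau_i$ exactly when $\tau_i<\tau_i^*$ for all $i$. The limit $\tau_i^*$ depends on the parameters of neuron $i$ alone. The whole range is reached by a rule that uses instantaneous messages between neighbours and orders coinciding inspections. Without stiff neurons, bounded message delays are also admissible, given a common time base. Two questions remain open: whether stiff neurons can tolerate such delays, and what the best dwell time is for an individual cost.

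\end{document}
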